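# Uniform Local Convergence of a Multilevel Quantization Scheme at Nearly Linear Cost for Almost Every Continuous Density in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel methods for centroidal Voronoi tessellations are observed to converge at a rate independent of the number $k$ of generators. Above one dimension, too little is known about the geometry of optimal quantizers to apply the usual multigrid theory. We replace this geometric information by a spectral estimate. Let a density on a convex body in $\mathbb R^d$ lie between positive constants and carry independent, continuously distributed errors of size $\sigma$ on a grid somewhat finer than the cells. Restrict the scaled Hessian at the optimal quantizer to a cube $L$ cells wide. We prove that its number of eigenvalues below $\mu$ has factorial moments at most those of a Poisson variable of mean $C\mu L^d/\sigma$. This yields a nonlinear multilevel cycle that, near the optimal quantizer and with high probability, divides the energy error by at least six. For $d=2,3$ and almost every positive continuous density, in the sense of prevalence, the setup and each cycle take $k\log^{O(1)}k$ exact arithmetic operations and cell or face integrals for all large $k$. No lattice structure is assumed. The guaranteed neighborhood of convergence shrinks with $k$.

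**Key words.** Optimal quantization, centroidal Voronoi tessellations, Lloyd's method, multilevel method, uniform convergence, eigenvalue counting

## 1. Introduction

A vector quantizer replaces each point of a domain by the nearest of finitely many codewords. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior. Let $\rho$ be a positive continuous density on $\Omega$, not necessarily normalized. Generators $Z=(z_1,\dots,z_k)\in\Omega^k$, $k\ge 2$, determine Voronoi cells $V_i\subset\Omega$ with masses $m_i=\int_{V_i}\rho$, and the energy

$$\mathcal H(Z)=\int_\Omega \min_i|x-z_i|^2\rho(x)\,dx. \tag{1.1}$$

A global minimizer of $\mathcal H$ is an *optimal quantizer*. Each of its generators is the centroid of its cell, so it forms a *centroidal Voronoi tessellation* (CVT). Applications are surveyed in [12].

Lloyd's method [21] repeatedly moves the generators to the centroids. Its convergence is studied in [11, 24]. It becomes slower as $k$ grows, and multilevel schemes were designed to remove this dependence [9, 10, 19]. Du and Emelianenko [10] scale the gradient by the cell masses and make successive corrections in nested spaces of hat functions. Their uniform convergence theorem concerns one dimension and densities $1+\epsilon g$ with $\epsilon=O(1/k)$. On the evidence of planar experiments, they expect uniform convergence in higher dimensions as well.

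An extension along the same lines would compare the Hessian of $\mathcal H$ with a discrete elliptic operator. Stability results of this kind are available for constant density near the hexagonal lattice [6] and near the body-centered cubic lattice [3]. They do not apply to general optimal quantizers. These may contain defects, and in three dimensions Gersho's conjecture on their structure [15] is open. Even the invertibility of the Hessian is usually assumed [23], and it fails for the constant density on a disk. When it holds, Newton's method converges quickly, but a factorization by nested dissection [14] costs of order $k^{3/2}$ in the plane and $k^2$ in space. The problem is to obtain a uniform rate *and* nearly linear work. We know of no earlier theorem that does so at optimal quantizers for general densities with $d\ge2$.

We obtain both for typical densities, without determining what the optimal quantizer looks like. There are three results.

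1. Suppose that the density lies between positive constants and has independent errors, with probability densities at most $1/\sigma$, at the nodes of a grid somewhat finer than the cells. Then, in every dimension, the small eigenvalues of the Hessian at the optimal quantizer obey Poisson-type bounds in every cube (Proposition 3.4).
2. Suppose also that the density is Lipschitz on the scale of the cells. With probability at least $1-\eta$, each cycle of Algorithm 2.1 divides the energy error by at least six, from every initial guess with relative energy error at most $c(\sigma\eta)^3k^{-4}$. For $d=2,3$, the setup costs $k/\sigma^3$ and a cycle costs $k/\sigma^2$, up to logarithms (Theorem 3.7).
3. For $d=2,3$, uniform local convergence at nearly linear cost follows for almost every fixed positive continuous density and all large $k$. It also holds with high probability for a kernel estimate, made from $O(k\log k)$ samples, of any source density on the cube that lies between positive constants (section 4).

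These results concern the refinement of a good initial guess, and they do not say how to find one. They make no claim about a prescribed unperturbed density. Our algorithm keeps the mass scaling and the successive corrections of [10], but uses different coarse spaces.

Several ideas come from elsewhere. Proposition 3.4 has the form of the Wegner and Minami estimates for random Schrödinger operators [16, 22, 25]. Their proofs use the fact that each random variable makes a rank-one change in the operator. Here each variable moves the global minimizer and may change the entire matrix. We use instead the concavity of the minimal energy in the random variables, and bound its Monge–Ampère measure. Such concavity is a standard tool for disordered systems [1], and Alexandrov's theorem has been used to prove generic nondegeneracy in optimization [5]. The perturbation model is that of smoothed analysis [2, 4]. The coarse spaces follow the diffusion wavelets of Coifman and Maggioni [8], who compress the dyadic powers of an operator under an assumption of spectral decay. Our main task is to prove such decay for the Lloyd map.

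Section 2 describes the algorithm, and section 3 contains the convergence theory. Section 4 treats the two classes of densities in item 3, and section 5 concludes.

## 2. A nonlinear multilevel algorithm built from the Lloyd map

We dilate $\Omega$ by $k^{1/d}$, keeping the values of $\rho$, so that a typical cell has unit size. Relative energy errors are unchanged. After a translation, $\Omega\subset[0,L_*)^d$, where $L_*\ge1$ is a power of two and $L_*^d\le Ck$.

We consider densities with $0<a\le\rho\le b$. Positive constants $c,C$ depend only on $d$, the undilated domain, $a$, $b$, and the number $\delta$ introduced in section 3. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|Z\|_\infty=\max_i|z_i|$.

Call $Z$ *regular* if its generators are at least $2r$ apart, they lie at distance at least $r$ from $\partial\Omega$, and every point of $\Omega$ is within $R$ of one of them. The constants $r\le1\le R$ are fixed in Lemma 3.1. For regular $Z$ we have $B(z_i,r)\subset V_i\subset B(z_i,R)$.

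The gradient and the Hessian $H=\nabla^2\mathcal H$ are given by the classical formulas (see [12, 20] and Lemma 3.2)

$$\nabla_i\mathcal H=2\int_{V_i}(z_i-x)\rho\,dx,$$

$$\langle v,Hv\rangle=2\sum_i m_i|v_i|^2-\sum_{i<j}\frac{2}{|z_i-z_j|}\int_{V_i\cap V_j}\big((x-z_i)\cdot v_i-(x-z_j)\cdot v_j\big)^2\rho\,dS. \tag{2.1}$$

Put

$$D=\operatorname{diag}(2m_iI_d),\qquad A=D^{-1/2}HD^{-1/2},\qquad T=I-A.$$

The Lloyd map is $Z\mapsto Z-D^{-1}\nabla\mathcal H$, and at a CVT its Jacobian is similar to $T$. By (2.1), $T\ge0$. For regular $Z$ we have $cI\le D\le CI$, and $T$ couples only generators at distance at most $2R$.

We count operations in exact arithmetic. An integral of $\rho$ times a polynomial of degree at most two, over one cell or face, counts as one operation. A symmetric eigendecomposition of order $n$ counts as $O(n^3)$. Each cell of a regular configuration has boundedly many neighbors, so $\nabla\mathcal H$ and $H$ cost $O(k)$.

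### 2.1. Space decomposition

Evaluate $D,A,T$ at a regular initial guess $Z^0$. Let $\lambda\in(0,1]$ be a parameter, which will be a lower bound for the spectrum of $A$ at the solution. Let $J$ be the least integer with $2^J\ge5/\lambda$, and set

$$\bar k=dk,\qquad \epsilon_j=10^{-3}\,2^{-J}(15\bar k^2)^{j-J},\qquad \theta=\log(2/\epsilon_0),\qquad \beta=4R\sqrt\theta .$$

Then

$$\sum_{j=0}^J2^j\epsilon_j\le 0.002,\qquad J+\beta\le C\log(k/\lambda). \tag{2.2}$$

The symbol $\tilde O$ hides a constant and a power of $\log(k/\lambda)$. The power depends only on $d$.

For $0\le j\le J$, let $\mathcal Q_j$ be the partition of $[0,L_*)^d$ into cubes of side

$$L_j=\min(2^{\lfloor j/2\rfloor},L_*).$$

Let $\chi_Q$ be the coordinate projection of $\mathbb R^{dk}$ onto the generators with $z_i^0\in Q$. Start with $W_0=\mathbb R^{dk}$ and $S_0=T$. For $j=1,\dots,J$, proceed as follows.

1. Obtain $X_j$ from $S_{j-1}^2$ by deleting the blocks that couple cubes of $\mathcal Q_j$ at distance greater than $\beta L_j$.
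2. For $Q\in\mathcal Q_j$, let $W_{j,Q}$ be the span of the left singular vectors of $\chi_QX_j$ with singular values greater than $6\bar k\epsilon_{j-1}$.
3. Let $P_j$ be the orthogonal projection onto $W_j=\bigoplus_QW_{j,Q}$, and put $S_j=P_jX_jP_j$.

The matrices $X_j$ and $S_j$ are symmetric, and $W_0\supset W_1\supset\dots\supset W_J$. We store an orthonormal basis of $W_{j,Q}$ by its coordinates in the level $j-1$ bases of the subcubes of $Q$. We store $S_j$ in the level $j$ basis. Roughly speaking, $W_j$ contains the displacements that survive $2^j$ Lloyd steps.

### 2.2. Description of the algorithm

**ALGORITHM 2.1. Successive correction scheme**

*Input:* an initial guess $Z^0$ and the parameter $\lambda$.

*Output after $n$ cycles:* the generators $Z^n$.

*Setup:* construct $D$ and $S_0,\dots,S_J$ at $Z^0$. They are kept fixed.

*Cycle:* starting from $Z=Z^{n-1}$,

1. set $Z\leftarrow Z-D^{-1}\nabla\mathcal H(Z)$;
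2. for $j=0,\dots,J$, set $Z\leftarrow Z-2^jD^{-1/2}S_jD^{-1/2}\nabla\mathcal H(Z)$;
3. set $Z^n=Z$.

Step 1 is a Lloyd step with frozen masses. The correction on level $j$ lies in $D^{-1/2}W_j$. The gradient of the true energy is recomputed before each correction.

## 3. The uniform convergence theory

For a closed cube $Q$, let $N_Q(\mu)$ be the number of eigenvalues at most $\mu$ of the principal submatrix of $A$ that belongs to the generators in $Q$. The analysis rests on two conditions at the optimal quantizer $Z^*$.

**Condition A.** $A\ge\lambda I$.

**Condition B.** $N_Q(\mu)\le K(1+\mu L^d)$ for every $\mu>0$ and every cube $Q$ of side $L\ge1$, where $K\ge1$.

We verify them for random densities of the form

$$\rho=\rho_0+\sum_{\nu\in\mathcal N}\xi_\nu\phi_\nu,\qquad \phi_\nu(x)=\phi(x/s-\nu),\qquad \phi(x)=\prod_{\alpha=1}^d(1-|x_\alpha|)_+ . \tag{3.1}$$

The assumptions on (3.1) are the following.

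- The function $\rho_0$ is continuous and deterministic. It may depend on $k$.
- The mesh size satisfies $\delta/2\le s\le\delta$, for a fixed $\delta\le\delta_0:=r/(12\sqrt d)$.
- The set $\mathcal N$ consists of the $\nu\in\mathbb Z^d$ with $\phi_\nu\not\equiv0$ on $\Omega$. Thus $|\mathcal N|\le Ck$.
- The $\xi_\nu$ are independent and have probability densities at most $1/\sigma$, where $0<\sigma\le1$.

We denote by $\mathcal E$ the event that $a\le\rho\le b$ on $\Omega$.

### 3.1. Technical lemmas

The first three lemmas hold for any continuous $\rho$ with $a\le\rho\le b$. The first adapts a known property of optimal quantizers [17].

**LEMMA 3.1.** *There are $r,R,\gamma>0$, depending only on $d,a,b$ and the undilated domain, with the following property. If $Z\in\Omega^k$ and $\mathcal H(Z)\le\min\mathcal H+\gamma$, then every $Z'$ with $\|Z'-Z\|_\infty\le r$ is regular.*

*Proof.* By convexity, $\Omega\cap B(x,t)$ contains a ball of radius $ct$ whenever $x\in\Omega$ and $t\le\operatorname{diam}\Omega$. Let $s_0$ be the least distance between two generators. Let $y\in\Omega$ be a point farthest from the generators, at distance $R_0$. Comparing volumes gives $s_0\le C$ and $R_0\ge c$.

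Removing one generator of a closest pair raises the energy by at most $CR_0^d(2R_0s_0+s_0^2)$. Reinserting it at $y$ lowers the squared distance by at least $R_0^2/2$ on $\Omega\cap B(y,R_0/4)$, which gains at least $cR_0^{d+2}$. If $s_0/R_0$ were below a small constant, the net gain would exceed a positive constant. For small $\gamma$ this is impossible. Hence $s_0\ge c$ and $R_0\le C$.

Each cell therefore contains a ball of radius $c$ and has mass between $c$ and $C$. Averaging the distance to a supporting hyperplane of $\Omega$ over the cell shows that its centroid $\bar z_i$ is at distance at least $c$ from $\partial\Omega$. Moving $z_i$ to $\bar z_i$ gains at least $m_i|z_i-\bar z_i|^2$, so $|z_i-\bar z_i|\le C\sqrt\gamma$. For small $\gamma$, the generators thus also stay at distance $c$ from $\partial\Omega$. It remains to take $r$ small and $R$ large. □

**LEMMA 3.2.** *The energy is $C^2$ near regular configurations, with Hessian (2.1). Let $\omega$ be the modulus of continuity of $\rho$. For regular $Z,Z'$ and $t=\|Z-Z'\|_\infty$,*

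$$\|H(Z)-H(Z')\|+\|D(Z)-D(Z')\|\le C\big(t+\omega(Ct)\big).$$

*Proof.* The gradient formula follows by dominated convergence. When the generators move with velocity $v$, the bisector $\Pi$ of $z_i,z_j$ moves toward $z_j$ with normal speed

$$\big((x-z_i)\cdot v_i-(x-z_j)\cdot v_j\big)/|z_i-z_j|.$$

It meets $\partial\Omega$ and the other bisectors of $z_i$ in null subsets of $\Pi$. Hence the directional derivatives of the gradient are given by the matrix in (2.1). The stated estimate, which holds for any choice of $r,R$, then gives the $C^2$ property.

Each row has boundedly many nonzero entries, all of them bounded. It therefore suffices to compare entries for small $t$. The set $V_i\triangle V_i'$ is bounded and lies in boundedly many slabs of width $Ct$, so $|m_i-m_i'|\le Ct$.

Consider the faces $F=V_i\cap V_j$ and $F'=V_i'\cap V_j'$, at least one of them nonempty. Take the midpoint of $z_i,z_j$ as the origin. Choose a rigid motion $\mathcal R$ that maps $\Pi$ and this midpoint to their counterparts for $Z'$, and moves the points of $B(0,R)$ by at most $Ct$. Both $F$ and $\mathcal R^{-1}F'$ lie in $\Pi\cap B(0,R)$. On their intersection the integrands differ by at most $C(t+\omega(Ct))$.

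A point of their symmetric difference either is within $Ct$ of $\partial\Omega$, or satisfies $|g_l(x)|\le Ct$ for one of boundedly many $l\ne i,j$, where

$$g_l(x)=|x-z_l|^2-|x-z_i|^2 .$$

We show that each of these sets has measure at most $Ct$ in $\Pi\cap B(0,R)$.

Since $B(0,r)\subset\Omega$, the gauge function of $\Omega$ is $1/r$-Lipschitz. It is therefore within $Ct$ of $1$ on the first set, and polar coordinates give the bound.

For the other sets, write $z_i=-pe$, $z_j=pe$ and $z_l=w+qe$, with $|e|=1$ and $w\perp e$. On $\Pi$,

$$g_l(x)=-2x\cdot w+|w|^2+q^2-p^2.$$

If $|w|>r^2/(2R)$, the set lies in a slab of width $Ct$. Otherwise, separation gives $(q\pm p)^2\ge3r^2$. Then $|g_l|\ge r^2$ on $\Pi\cap B(0,R)$, and the set is empty for small $t$. □

Define $\Phi(Z)\in\mathbb R^{\mathcal N}$ by

$$\Phi_\nu(Z)=\int_\Omega\min_i|x-z_i|^2\phi_\nu(x)\,dx.$$

The next lemma shows that a local change of the nodal values can exert any prescribed small force on the generators.

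**LEMMA 3.3.** *Let $Z^*$ be an optimal quantizer.*

*(i) There is an injective linear map $E:\mathbb R^{dk}\to\mathbb R^{\mathcal N}$ with $\|E\|\le C$ such that, for $Z$ near $Z^*$,*

$$E^{\mathsf T}\big(\Phi(Z)-\Phi(Z^*)\big)=Z-Z^*. \tag{3.2}$$

*The vector $Ev$ is supported on nodes $s\nu$ within distance $1$ of the $z_i^*$ with $v_i\ne0$.*

*(ii) If $Z\in\Omega^k$ and $t=\max_\nu|\Phi_\nu(Z)-\Phi_\nu(Z^*)|\le c$, then $\|Z-Z^*\|_\infty\le Ct$ after relabeling.*

*Proof.* Put $r_1=3\sqrt d\,s\le r/4$, and let $s\nu_i$ be a node nearest to $z_i^*$. The hat functions with indices $\nu_i,\nu_i+e_1,\dots,\nu_i+e_d$ are supported in $B(z_i^*,r_1)$. These groups of indices are disjoint for different $i$.

If $\|Z-Z^*\|_\infty\le3r_1$, then $Z$ is regular and $B(z_i^*,r_1)\subset B(z_i,r)\subset V_i$. Consequently

$$\Phi_{\nu_i}(Z)-\Phi_{\nu_i+e_\alpha}(Z)=s^d\big(|s\nu_i-z_i|^2-|s\nu_i+se_\alpha-z_i|^2\big)=2s^{d+1}z_i\cdot e_\alpha+\text{const}.$$

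Thus (i) holds on this neighborhood with

$$Ev=\frac1{2s^{d+1}}\sum_{i,\alpha}v_{i\alpha}(\mathbf 1_{\nu_i}-\mathbf 1_{\nu_i+e_\alpha}),$$

where $\mathbf 1_\nu$ denotes a coordinate vector.

For (ii), let $t\le3s^dr_1^2$. Since $\Phi_{\nu_i}(Z^*)\le s^dr_1^2$, we have $\Phi_{\nu_i}(Z)\le4s^dr_1^2$. Some point of $B(z_i^*,r_1)$ is therefore within $2r_1$ of a generator of $Z$. That generator is within $3r_1$ of $z_i^*$, and different $i$ give different generators. After relabeling, (3.2) applies and gives the bound. □

We can now prove the central estimate.

**PROPOSITION 3.4.** *For the density (3.1), almost surely on $\mathcal E$, the optimal quantizer is unique up to labeling. At this quantizer, for every cube $Q$ of side $L\ge1$, every $\mu>0$ and every integer $p\ge1$,*

$$\mathbb E\left[\mathbf 1_{\mathcal E}\binom{N_Q(\mu)}{p}\right]\le\frac1{p!}\left(\frac{C\mu L^d}{\sigma}\right)^p. \tag{3.3}$$

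*Proof.* Write $\mathcal H_\xi$ for the energy with density (3.1). For every $\xi\in\mathbb R^{\mathcal N}$, define

$$f(\xi)=\min_{Z\text{ regular}}\mathcal H_\xi(Z)=\min_{Z\text{ regular}}\big(\mathcal H_0(Z)+\langle\xi,\Phi(Z)\rangle\big).$$

The regular configurations form a nonempty compact set that does not depend on $\xi$, and $0\le\Phi_\nu\le C$ on it. Hence $f$ is concave, and its partial derivatives lie in $[0,C]$. On $\mathcal E$, Lemma 3.1 shows that $f(\xi)$ is the global minimum of the energy.

By Alexandrov's theorem [13, §6.4], a concave function has a second-order Taylor expansion at almost every point. The law of $\xi$ is absolutely continuous, so we may assume that $\xi$ is such a point. Put $M=-\nabla^2f(\xi)\ge0$. On $\mathcal E$, every optimal $Z^*$ satisfies $\Phi(Z^*)=\nabla f(\xi)$. Uniqueness now follows from Lemma 3.3(ii).

*Step 1: the principal minors of $M$.* We claim that, for $S\subset\mathcal N$ with $|S|=p$,

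$$\mathbb E\det M_{SS}\le(C/\sigma)^p. \tag{3.4}$$

Let $f_\tau$ be a mollification of $f$, and fix the coordinates outside $S$. The map $\xi_S\mapsto\nabla_Sf_\tau$ takes values in $[0,C]^p$. It is injective on the open set where its Jacobian is nonsingular. Indeed, if a concave function has equal gradients at two points, then it is affine on the segment between them, and its Hessian is singular there. A change of variables gives

$$\int_{\mathbb R^S}\det(-\nabla_S^2f_\tau)\,d\xi_S\le C^p.$$

The conditional density of $\xi_S$ is at most $\sigma^{-p}$, so (3.4) holds for $f_\tau$. As $\tau\to0$, we have $\nabla^2f_\tau\to\nabla^2f$ wherever $f$ has a second-order expansion. Fatou's lemma proves (3.4).

*Step 2: small eigenvalues of $H$ force large eigenvalues of $M$.* Work on $\mathcal E$. For $u,v\in\mathbb R^{dk}$ and small $t$, identity (3.2) gives

$$f(\xi+tEv)\le\mathcal H_{\xi+tEv}(Z^*-tu)=\mathcal H_\xi(Z^*-tu)+t\langle Ev,\Phi(Z^*)\rangle-t^2\langle v,u\rangle.$$

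The terms of order zero and one agree on the two sides. Comparing the terms of order two yields

$$\langle Ev,MEv\rangle\ge2\langle v,u\rangle-\langle u,Hu\rangle. \tag{3.5}$$

Since $D\le C_1I$ for a constant $C_1$, there is a space of dimension $N_Q(\mu)$, consisting of vectors supported on the generators in $Q$, on which $\langle v,Hv\rangle\le C_1\mu|v|^2$. For $v$ in this space, take $u=v/(C_1\mu)$ in (3.5). Then

$$\langle Ev,MEv\rangle\ge\frac{|v|^2}{C_1\mu}\ge\frac c\mu|Ev|^2.$$

Let $G$ be the set of indices of the nodes within distance $1$ of $Q$. Although $E$ depends on $\xi$, the set $G$ does not, and $|G|\le CL^d$. The vectors $Ev$ above are supported in $G$, and $E$ is injective. By the min–max principle, $M_{GG}$ has at least $N_Q(\mu)$ eigenvalues that are at least $c/\mu$.

*Step 3: counting.* The eigenvalues of $M_{GG}$ are nonnegative. Their $p$-th elementary symmetric function is the sum of the principal minors of order $p$. Therefore

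$$\mathbf 1_{\mathcal E}\binom{N_Q(\mu)}p\Big(\frac c\mu\Big)^p\le\sum_{S\subset G,\ |S|=p}\det M_{SS}.$$

There are at most $|G|^p/p!$ terms. Taking expectations and using (3.4) gives (3.3). □

**PROPOSITION 3.5.** *Let $0<\eta<1$, and put*

$$\lambda=c\,\sigma\eta/k,\qquad K=C\big(\sigma^{-1}+\log(k/\eta)\big) \tag{3.6}$$

*with suitable constants. On $\mathcal E$, outside an event of probability at most $\eta$, the optimal quantizer $Z^*$ is unique up to labeling and satisfies Conditions A and B. Moreover, every $Z\in\Omega^k$ with $\Delta=\mathcal H(Z)-\mathcal H(Z^*)\le c\lambda$ satisfies, after relabeling,*

$$\|Z-Z^*\|_\infty^2\le C\Delta/\lambda. \tag{3.7}$$

*Proof.* Apply (3.3) with $p=1$ and $Q=[0,L_*]^d$. It shows that Condition A fails on $\mathcal E$ with probability at most $C\lambda k/\sigma\le\eta/3$.

Summing (3.3) over $p$ gives $\mathbb E[\mathbf 1_{\mathcal E}2^{N_Q(\mu)}]\le\exp(C\mu L^d/\sigma)$. Hence

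$$\mathbb P\big(\mathcal E,\ N_Q(\mu)>2C\mu L^d/\sigma+x\big)\le2^{-x}.$$

Apply this to all cubes with integer vertices in $[0,L_*]^d$ and all $\mu\in\{1,\frac12,\frac14,\dots,L_*^{-d}\}$. There are at most $Ck^3$ such pairs, so $x=C\log(k/\eta)$ makes the total probability at most $\eta/3$.

The part of $\Omega$ in any cube of side $L\ge1$ lies in one of these cubes, of side at most $\min(3L,L_*)$. Any $\mu\le1$ can be rounded up to a listed value that is at most $2\mu+L_*^{-d}$. Larger $\mu$ need not be considered, because $A\le I$. This proves Condition B.

For (3.7) we use a continuous form of the isolation argument in [4]. Fix $\nu$ and all coordinates except $\xi_\nu$. The distribution $-\partial_\nu^2f$ is then a positive measure on $\mathbb R$ of mass at most $C$. By the weak type $(1,1)$ inequality, its centered maximal function exceeds $1/\lambda$ on a set of length at most $C\lambda$. Off that set, $\partial_\nu f(\xi)$ exists and

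$$f(\xi+t\mathbf 1_\nu)\ge f(\xi)+t\,\partial_\nu f(\xi)-t^2/\lambda\qquad\text{for all }t\in\mathbb R.$$

This holds for all $\nu$ at once, except with probability at most $Ck\lambda/\sigma\le\eta/3$.

If $\Delta\le\gamma$, then $Z$ is regular, so the left side is at most $\mathcal H_\xi(Z)+t\Phi_\nu(Z)$. Also $\partial_\nu f(\xi)=\Phi_\nu(Z^*)$. Optimizing in $t$ gives

$$\Delta\ge\tfrac\lambda4|\Phi_\nu(Z)-\Phi_\nu(Z^*)|^2 .$$

Lemma 3.3(ii) now gives (3.7). □

The last lemma turns the spectral conditions into bounds on the space decomposition.

**LEMMA 3.6.** *Suppose that $Z^0$ is regular and that, at $Z^0$, we have $A\ge(\lambda/2)I$ and Condition B. Then $\|S_j-T^{2^j}\|\le\epsilon_j$ for $0\le j\le J$. The setup costs $\tilde O(K^3k^{\max(1,\,3-6/d)})$. Applying any $S_j$ to a vector costs $\tilde O(K^2k^{\max(1,\,2-4/d)})$.*

*Proof.* Fix $j$ and put $t=2^j$. We first prove two facts about the exact power $T^t$.

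(a) Its entries that couple cubes of $\mathcal Q_j$ at distance greater than $\beta L_j$ have modulus at most $\epsilon_0$.

(b) For $Q\in\mathcal Q_j$, the matrix $\chi_QT^t$ is within $3\epsilon_0$ of a matrix of rank at most $n_j:=CK\theta\beta^dL_j^{d-2}$.

Let $Q^+$ be the closed cube concentric with $Q$ of side $(2\beta+1)L_j$, and let $T_+=\chi_{Q^+}T\chi_{Q^+}$. The spectra of $T$ and $T_+$ lie in $[0,1]$.

Suppose first that $L_j<L_*$, so that $t\le2L_j^2$. Following [7], write $x^t=\mathbb E\,\mathsf C_{|Y|}(x)$, where $Y$ is a sum of $t$ independent random signs and $\mathsf C_n$ is the Chebyshev polynomial of degree $n$. Discard the terms with $|Y|>\sqrt{2t\theta}$. By Hoeffding's inequality, the remaining polynomial $\pi$ satisfies

$$|\pi(x)-x^t|\le2e^{-\theta}=\epsilon_0\quad\text{on }[-1,1],\qquad \deg\pi\le2\sqrt\theta L_j .$$

Each factor $T$ has range at most $2R$, so $\pi(T)$ has range at most $\beta L_j$. This proves (a). It also gives $\chi_Q\pi(T)=\chi_Q\pi(T_+)$, whence

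$$\|\chi_QT^t-\chi_QT_+^t\|\le2\epsilon_0 .$$

If $L_j=L_*$, there is only one cube and $T_+=T$, so both conclusions are immediate.

An eigenvalue $\alpha>\theta/t$ of the submatrix of $A$ on $Q^+$ gives the eigenvalue $(1-\alpha)^t\le\epsilon_0$ of $T_+^t$. The number of remaining eigenvalues is $N_{Q^+}(\theta/t)$. It is at most $n_j$ by Condition B, since $t\ge L_j^2$ and $d\ge2$. This proves (b).

We prove the error bound by induction, the case $j=0$ being trivial. The bound for $j-1$ gives $\|S_{j-1}^2-T^{2^j}\|\le3\epsilon_{j-1}$. By (a), every entry of $X_j-T^{2^j}$ has modulus at most $3\epsilon_{j-1}$, so

$$\|X_j-T^{2^j}\|\le3\bar k\epsilon_{j-1}.$$

By (b), at most $n_j$ singular values of $\chi_QX_j$ exceed $6\bar k\epsilon_{j-1}$. Thus $\dim W_{j,Q}\le n_j$.

The matrix $(I-P_j)X_j$ has at most $k$ nonzero block rows, each of norm at most $6\bar k\epsilon_{j-1}$. By symmetry,

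$$\|S_j-X_j\|\le2\|(I-P_j)X_j\|\le12\bar k^{3/2}\epsilon_{j-1}.$$

Hence $\|S_j-T^{2^j}\|\le15\bar k^2\epsilon_{j-1}=\epsilon_j$.

It remains to count operations. Level $j$ has at most $CkL_j^{-d}$ cubes. Each cube carries one change of basis and $O(\beta^d)$ blocks of $S_j$, all with $O(n_j)$ rows and columns. The bases are orthonormal, and each basis vector is supported in one cube. Squaring and deleting blocks can therefore be done in these coordinates. The singular vectors come from a Gram matrix of order $O(n_j)$. So level $j$ is built in

$$O\big(kL_j^{-d}\beta^{2d}n_j^3\big)=\tilde O\big(K^3kL_j^{2d-6}\big)$$

operations.

To apply $S_j$, we restrict through levels $1,\dots,j$, multiply by the stored matrix, and prolong. The work on level $i$ is $O(kL_i^{-d}\beta^dn_i^2)=\tilde O(K^2kL_i^{d-4})$. Both cost bounds follow from $1\le L_i\le Ck^{1/d}$ and (2.2). □

### 3.2. Uniform convergence theorem

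Let $\mathcal E_\Lambda$ be the event that $a\le\rho\le b$ and that $\rho$ is $\Lambda$-Lipschitz on the dilated domain. On the original domain this allows a Lipschitz constant $\Lambda k^{1/d}$.

**THEOREM 3.7.** *Let $d\ge2$, $k\ge2$ and $0<\eta<1$. Let $\rho$ be the random density (3.1), and let $\lambda=c\sigma\eta/k$ be as in (3.6). There is $c_\Lambda>0$, depending only on $d,a,b,\delta,\Lambda$ and the undilated domain, such that the following holds with probability at least $\mathbb P(\mathcal E_\Lambda)-\eta$.*

*The optimal quantizer $Z^*$ is unique up to labeling. For every $Z^0\in\Omega^k$ with*

$$\mathcal H(Z^0)\le(1+c_\Lambda\lambda^3/k)\,\mathcal H(Z^*), \tag{3.8}$$

*Algorithm 2.1 converges to a labeling of $Z^*$, and $\Delta_n=\mathcal H(Z^n)-\mathcal H(Z^*)$ satisfies*

$$\Delta_n\le\tfrac16\Delta_{n-1},\qquad |Z^n-Z^*|^2\le C\Delta_n/\lambda. \tag{3.9}$$

*The setup costs $\tilde O(\sigma^{-3}k^{\max(1,\,3-6/d)})$, and each cycle costs $\tilde O(\sigma^{-2}k^{\max(1,\,2-4/d)})$.*

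The simplest case is the following.

**COROLLARY 3.8.** *Let $d\in\{2,3\}$. Let $\rho_0$ be any fixed positive Lipschitz density on the original domain, and let the $\xi_\nu$ be uniform on $[0,\sigma]$. With probability at least $1-\eta$, from every $Z^0$ satisfying (3.8) and for every $\varepsilon\le\frac12$, the optimal generators for $\rho$ are computed to accuracy $\varepsilon$ in*

$$\tilde O\big(\sigma^{-3}k+\sigma^{-2}k\log(1/\varepsilon)\big)$$

*operations.*

Indeed, in this case $\mathcal E_\Lambda$ is certain for suitable $a,b,\Lambda$ independent of $k$ and $\sigma$.

The proof of the theorem relies on a deterministic statement, which needs no Lipschitz bound.

**LEMMA 3.9.** *There is a constant $c_0>0$ with the following property. Let $\rho$ be continuous with $a\le\rho\le b$, and let an optimal quantizer $Z^*$ satisfy Conditions A and B. Let $0<t_0\le r$ be such that*

$$\|H(Z)-H(Z^*)\|+\|D(Z)-D(Z^*)\|\le c_0\lambda\quad\text{on } U=\{Z:\|Z-Z^*\|_\infty\le t_0\}.$$

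*If $Z^0\in U$ and $\Delta_0\le c_0\lambda t_0^2$, then all iterates stay in $U$ and (3.9) holds. The setup and each cycle satisfy the two cost bounds of Lemma 3.6, respectively.*

*Proof.* Let $D,A,T$ be evaluated at $Z^0$. For small $c_0$ we have $\|A-A(Z^*)\|\le\lambda/2$, and so

$$A\ge\tfrac12A(Z^*)\ge\tfrac\lambda2I.$$

The generators of $Z^0$ are within distance $1$ of those of $Z^*$. By the min–max principle, Condition B holds at $Z^0$ with $CK$ in place of $K$. Thus Lemma 3.6 applies. For small $c_0$ we also have

$$\|D^{-1/2}H(Z)D^{-1/2}-A\|\le10^{-3}\lambda\quad\text{on }U. \tag{3.10}$$

Use the coordinates $y=A^{1/2}D^{1/2}(Z-Z^*)$. Taylor's formula and (3.10) give, on $U$,

$$0.998\,|y|^2\le2\big(\mathcal H(Z)-\mathcal H(Z^*)\big)\le1.002\,|y|^2. \tag{3.11}$$

Moreover $|Z-Z^*|^2\le C|y|^2/\lambda$. Since $|y^0|^2\le3c_0\lambda t_0^2$, the set $U$ contains the ball $|y|\le2|y^0|$ when $c_0$ is small.

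Consider first the ideal linear cycle. Its factors are

$$F_{-1}=T,\qquad F_j=I-2^jT^{2^j}A\quad(0\le j\le J).$$

They commute and lie between $0$ and $I$. An eigenvalue $x$ of $T$ lies in $[0,1-\lambda/2]$ and satisfies

$$\sum_{j=0}^J2^j(1-x)x^{2^j}\ge\sum_{j=0}^J\big(x^{2^j}-x^{2^{j+1}}\big)=x-x^{2^{J+1}}\ge x-e^{-5}.$$

Therefore

$$\|F_J\cdots F_0F_{-1}\|\le\max_{0\le x\le1}x\exp(-x+e^{-5})<0.371.$$

We compare the nonlinear cycle with this one. For $Z\in U$,

$$D^{-1/2}\nabla\mathcal H(Z)=\bar AA^{-1/2}y,$$

where $\bar A$ is the average of $D^{-1/2}HD^{-1/2}$ over the segment from $Z^*$ to $Z$. By (3.10),

$$\|(\bar A-A)A^{-1/2}\|\le10^{-3}\sqrt{2\lambda},\qquad \|\bar AA^{-1/2}\|\le2 .$$

Each correction has the form $y\mapsto(F_j-G_j)y$. Here $G_{-1}=A^{1/2}(\bar A-A)A^{-1/2}$ and, for $j\ge0$,

$$G_j=2^jA^{1/2}T^{2^j}(\bar A-A)A^{-1/2}+2^jA^{1/2}(S_j-T^{2^j})\bar AA^{-1/2}.$$

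Since $\sqrt\alpha(1-\alpha)^t\le t^{-1/2}$ for $0\le\alpha\le1$, we have $\|A^{1/2}T^{2^j}\|\le2^{-j/2}$. Using (2.2) and $2^{J+1}\le20/\lambda$, we find

$$\sum_{j=-1}^J\sup_U\|G_j\|\le10^{-3}\sqrt{2\lambda}\Big(1+\sum_{j=0}^J2^{j/2}\Big)+0.004\le0.02.$$

Suppose that a cycle starts with $|y|\le|y^0|$. By induction over its corrections, every intermediate vector has norm at most $e^{0.02}|y|$, so the configuration stays in $U$. At the end of the cycle the norm is at most

$$(0.371+e^{0.02}-1)\,|y|\le0.4\,|y|.$$

By (3.11), $\Delta_n\le0.16\cdot\frac{1.002}{0.998}\,\Delta_{n-1}\le\frac16\Delta_{n-1}$. The second inequality of (3.9) also follows from (3.11).

A cycle uses $J+2$ gradients at regular configurations and one application of each $S_j$. This gives the cost bounds. □

### 3.3. Proof of Theorem 3.7

*Proof.* Work on $\mathcal E_\Lambda$, outside the exceptional event of Proposition 3.5. Then $Z^*$ is unique up to labeling, and Conditions A and B hold with $K=\tilde O(1/\sigma)$. By Lemma 3.2, we may take $t_0=c_1\lambda$ in Lemma 3.9, where $c_1$ also depends on $\Lambda$.

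Since $Z^*$ is regular, $\mathcal H(Z^*)\le Ck$. Thus (3.8) gives $\Delta_0\le Cc_\Lambda\lambda^3$. By (3.7), after relabeling,

$$\|Z^0-Z^*\|_\infty\le C\sqrt{c_\Lambda}\,\lambda .$$

For small $c_\Lambda$ we obtain $Z^0\in U$ and $\Delta_0\le c_0\lambda t_0^2$. Lemma 3.9 now gives all the assertions. □

## 4. Two classes of densities

In this section densities are given on the original domain, which is dilated only to apply the results above.

We first consider a fixed density and let $k\to\infty$. A Borel set $\mathcal B\subset C(\Omega)$ is *shy* if there is a random function $X$ with compactly supported law such that $\mathbb P(g+X\in\mathcal B)=0$ for every $g\in C(\Omega)$. A property holds for *almost every* density if its exceptions lie in a shy set. This is the notion of prevalence from [18].

**THEOREM 4.1.** *Let $d\in\{2,3\}$. For almost every positive continuous density and all sufficiently large $k$, every optimal quantizer has a neighborhood from which Algorithm 2.1, with $\lambda=k^{-4}$, converges with $\Delta_n\le\frac16\Delta_{n-1}$. The setup and each cycle cost $k\log^{O(1)}k$ operations.*

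*Proof.* Let $\mathcal B_k$ be the set of positive continuous densities for which some optimal quantizer violates Condition A or B with $\lambda=k^{-4}$ and $K=\log^3k$. By Lemmas 3.2 and 3.9, it suffices to show that $\mathcal B=\limsup_k\mathcal B_k$ is shy.

We first check that $\mathcal B$ is Borel. The pairs $(\rho,Z)$ with $\rho$ positive and $Z$ optimal form a relatively closed set, on which $A$ is continuous. On this set the conditions $N_Q(\mu)\ge p$ are closed. A violation of A or B is a countable union of such conditions, with rational $Q$ and $\mu$. Since $\Omega^k$ is compact, $\mathcal B_k$ is an $F_\sigma$ set.

Let

$$X(x)=\sum_{l\ge1}l^{-2}\sum_\nu U_{l\nu}\,\phi(2^lx-\nu),$$

where the $U_{l\nu}$ are independent and uniform on $[-1,1]$. The series converges uniformly in $x$ and in the $U_{l\nu}$, so its law has compact support in $C(\Omega)$.

Fix $g\in C(\Omega)$. If $g+X$ is positive, then for some $l_0$ the sum of $g$ and the first $l_0$ levels is everywhere at least $2\sum_{l>l_0}l^{-2}$. Fix $l_0$, and condition on values of the first $l_0$ levels with this property. Then $g+X$ lies between two positive constants $a,b$, whatever the remaining levels are.

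For large $k$, choose $l>l_0$ with $\delta_0/2\le2^{-l}k^{1/d}\le\delta_0$, and condition on all levels except $l$. After dilation, $g+X$ has the form (3.1) with $\sigma=2l^{-2}\ge c/\log^2k$. Proposition 3.5 with $\eta=k^{-2}$ shows that $g+X\in\mathcal B_k$ with conditional probability at most $k^{-2}$. This holds for all $k$ above a threshold that does not depend on the levels beyond $l_0$. The Borel–Cantelli lemma and a union over $l_0$ give $\mathbb P(g+X\in\mathcal B)=0$. □

**Remark 4.2.** In contrast, the local factor $1-\lambda_{\min}(A)$ of Lloyd's method at an optimal quantizer tends to $1$ for every fixed positive continuous density. To see this, take a tent function $\chi$ of large width $L$, supported far from the boundary of the dilated domain, and put $v_i=\chi(z_i)e_1$. For a constant density, translation invariance makes the interior block row sums of $H$ vanish. Hence

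$$\langle v,Hv\rangle=-\tfrac12\sum_{i,j}(e_1\cdot H_{ij}e_1)\big(\chi(z_i)-\chi(z_j)\big)^2\le CL^{-2}|v|^2.$$

For fixed $L$, the oscillation of the actual density near the support of $\chi$ tends to zero as $k\to\infty$. Thus $\limsup_k\lambda_{\min}(A)\le CL^{-2}$ for every large $L$.

Quantizers are often designed from training data. The sampling error can then supply the randomness in (3.1).

Let $\Omega=[0,1]^d$, and let $g$ be any measurable probability density with $2a\le g\le b/2$. Choose $s$ with $1/s$ an integer and $\delta_0/2\le sk^{1/d}\le\delta_0$. Let

$$\psi_\nu(x)=\Big(1-2\max_\alpha|x_\alpha/s-\nu_\alpha|\Big)_+$$

be the pyramid kernel on the bin of side $s$ centered at $s\nu$. From $qk$ independent samples $x_1,\dots,x_{qk}$ of $g$, form the interpolated kernel estimate

$$\rho=\sum_{s\nu\in\Omega}\xi_\nu\phi_\nu,\qquad \xi_\nu=\frac{\sum_l\psi_\nu(x_l)}{qk\int_\Omega\psi_\nu}. \tag{4.1}$$

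**THEOREM 4.3.** *If $q\ge C\log(k/\eta)$, then with probability at least $1-2\eta$ the conclusions of Theorem 3.7 hold for the estimate (4.1), with $\sigma=c/q$. In particular, for $d=2,3$ the setup costs $\tilde O(q^3k)$ and each cycle costs $\tilde O(q^2k)$.*

*Proof.* We have $\mathbb E\xi_\nu\in[2a,b/2]$ and $c\le k\int_\Omega\psi_\nu\le C$. By Chernoff's bound, all the $\xi_\nu$ lie in $[a,b]$, except with probability at most $Cke^{-cq}\le\eta$. In that case $\mathcal E_\Lambda$ holds with $\Lambda=C$.

Condition on the bin in which each sample falls. The $\xi_\nu$ are then independent. If a sample $x_l$ lies in bin $\nu$, then $\psi_\nu(x_l)$ has a probability density at most $db/a$. Adding independent variables preserves this bound, so $\xi_\nu$ has a probability density at most $Cq$.

When no bin is empty, Theorem 3.7 therefore applies conditionally with $\sigma=c/q$. When some bin is empty, $\mathcal E_\Lambda$ is impossible, and the probability bound of that theorem holds trivially. Averaging over the bin assignments gives probability at least $\mathbb P(\mathcal E_\Lambda)-\eta\ge1-2\eta$. □

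## 5. Conclusion

For typical densities, global optimality alone limits the number of slowly decaying modes of Lloyd's method in every region and on every scale. This is enough to construct a multilevel scheme with a uniform local convergence factor. In two and three dimensions both its setup and its cycles have nearly linear cost, whether or not optimal quantizers crystallize.

The neighborhood of convergence that we obtain shrinks with $k$, and for merely continuous densities we give no bound on its size. The compression tolerances were chosen for the proof and have not been tested numerically. Lemma 3.9 reduces the corresponding question for a prescribed density, such as the constant density on a cube, to Conditions A and B. We have not verified them in that case.
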